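# IMPLICIT VERSUS CHEBYSHEV SCALARIZATION: DETERMINISTIC FIRST-ORDER COMPLEXITY WITH MANY NON-CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient descent reaches an $\epsilon$-Pareto critical point that improves on the starting point in $O(\epsilon^{-2})$ evaluations. The same bound holds for an $\epsilon$-critical point of the Chebyshev scalarization $\max_i f_i$. We show that the two tasks have different complexity when the $m$ objectives have Lipschitz gradients and Hessians.

For the first task, a momentum method needs $O(\epsilon^{-7/4}(\log m)^{1/8})$ evaluations of the objectives and their gradients. For the second, with the criticality measure of the prox-linear method, every deterministic first-order method needs order $\epsilon^{-2}$ evaluations up to a polylogarithmic factor, even for quadratic objectives. The example has $O(\epsilon^{-4})$ objectives. We also show that, with polynomially many quadratics, the first task costs deterministic methods $\Omega(\epsilon^{-3/2})$ evaluations, against $O(\epsilon^{-1})$ for a single quadratic.

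**Keywords:** Multiobjective optimization, finite minimax, momentum, worst-case complexity, lower bounds.

**Math. Subject Classification (2020):** 90C29, 90C26, 90C47, 90C60.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x)\equiv(f_1(x),\ldots,f_m(x)),\qquad m\ge2,$$

where every $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. No convexity is assumed, and $\rho=0$ corresponds to quadratic objectives.

Fliege, Vaz, and Vicente [9] proved that the steepest descent method of [8] finds an $\epsilon$-Pareto critical point in $O(\epsilon^{-2})$ iterations, using only Lipschitz gradients. The point satisfies $F(x)\le F(x^0)$. This inequality matters, since without it one could just minimize one of the objectives. Their method selects the weights of the objectives as it proceeds, and so it works with an *implicit* scalarization.

Alternatively, one can fix the trade-off in advance and minimize the Chebyshev scalarization $\Phi=\max_if_i$, with any weights and reference values absorbed into the $f_i$. The prox-linear method does this in $O(\epsilon^{-2})$ iterations as well [6, 7]. Its subproblem differs from that of [8] essentially only in containing the values $f_i(x)$.

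The paper [9] finds the single-objective rates in all the cases it studies, and closes by asking about momentum. For convex objectives, accelerated methods were given in [17, 18]. For one non-convex objective with a Lipschitz Hessian, momentum lowers the cost to $O(\epsilon^{-7/4})$ [4, 11, 13], and this exponent is optimal [19] (see also [5]). For several non-convex objectives, better bounds than $\epsilon^{-2}$ are known with higher derivatives [3]. We know of none for first-order methods, for either of the two tasks. The first-order lower bounds that we know of, such as those in [16], come from single-objective examples.

We show that the benefit of momentum depends on how the scalarization is chosen. Let $\Delta=\Phi(x^0)-\inf\Phi$ be finite, with the normalization $F(x^0)=0$ for the Pareto task, and let

$$T=L\Delta/\epsilon^2$$

be the order of the cost of gradient descent. We prove the following.

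- An $\epsilon$-Pareto critical point with $F(x)\le F(x^0)$ can be found in $O\big(1+\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}+T^{7/8}(\log m)^{1/8}\big)$ evaluations (Corollary 3.1). No bound on the gradients is needed.
- Every deterministic first-order method needs $\Omega(T/(\log T)^C)$ evaluations to find an $\epsilon$-critical point of $\Phi$, on some instance with $O(T^2)$ quadratic objectives (Theorem 4.2). Here $C$ is an absolute constant.
- With $O(T^{3/4})$ quadratic objectives, the Pareto task costs deterministic methods $\Omega(T^{3/4})$ evaluations (Theorem 4.1). A single quadratic that is bounded below is convex, and needs only $O(T^{1/2})$ [10].

The second result is the main one. It says that, when many objectives are allowed, the prox-linear method is optimal among deterministic first-order methods up to logarithms, however smooth the objectives are. Together with the first, it shows that the Chebyshev scalarization is polynomially more expensive than an implicit one.

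Our method combines log-sum-exp smoothing [12, 15] with the restarted and averaged heavy-ball iteration of Marumo and Takeda [13] (see also [11]). Energy arguments for multiobjective momentum appear in [1, 17]. The smoothed function has constants that depend on the size of the gradients, so we do not apply a single-objective method to it. The lower bounds use the resisting oracle of [14], and a chain like that of [5]. Their new ingredients are a way of expressing hidden non-quadratic terms through polynomially many quadratics, and a hierarchy of chains in which only one branch is active.

## 2. Pareto and Chebyshev criticality

For $\lambda$ in the unit simplex of $\mathbb R^m$, write $f_\lambda=\sum_i\lambda_if_i$. The steepest descent direction $d(x)$ of [8] satisfies $\|d(x)\|=\min_\lambda\|\nabla f_\lambda(x)\|$. One definition covers both tasks.

**Definition 2.1.** A point $x$ is *$(\epsilon,\delta)$-critical* if, for some $\lambda$ in the simplex,

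$$\|\nabla f_\lambda(x)\|\le\epsilon\qquad\text{and}\qquad\Phi(x)-f_\lambda(x)\le\delta. \tag{1}$$

It is *$\epsilon$-Pareto critical* if this holds with $\delta=\infty$, that is, if $\|d(x)\|\le\epsilon$. It is *$\epsilon$-Chebyshev critical* if this holds with $\delta=\epsilon^2/L$.

The choice $\delta=\epsilon^2/L$ comes from the prox-linear subproblem

$$\min_{s\in\mathbb R^n}\ \max_i\{f_i(x)+\nabla f_i(x)^\top s\}+\frac L2\|s\|^2. \tag{2}$$

**Lemma 2.1.** *Let $s$ solve (2), with multiplier $\lambda$. Then*

$$\Phi(x+s)\le\Phi(x)-\big(\Phi(x)-f_\lambda(x)\big)-\frac1{2L}\|\nabla f_\lambda(x)\|^2,$$

*and $x+s$ is $(2L\|s\|,L\|s\|^2)$-critical.*

*Proof:* By the optimality conditions, $Ls=-\nabla f_\lambda(x)$, and the maximum in (2) equals $M=f_\lambda(x)-L\|s\|^2$. Lipschitz continuity of the gradients gives

$$\Phi(x+s)\le M+\tfrac L2\|s\|^2,\qquad f_\lambda(x+s)\ge M-\tfrac L2\|s\|^2,\qquad\|\nabla f_\lambda(x+s)\|\le2L\|s\|.$$

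Both claims follow. ∎

So the iteration $x\leftarrow x+s$ reaches an $\epsilon$-Chebyshev critical point within $2T+1$ evaluations. By the second claim, a lower bound for Chebyshev criticality also applies, up to constants, to the gradient mapping $L\|s\|$ used in [7]. It applies to $\operatorname{dist}(0,\partial\Phi(x))$ too, since that is the case $\delta=0$.

An *evaluation* returns the values and gradients of all $m$ objectives at one point. A *deterministic method* chooses each point, and finally its output, as an arbitrary function of the previous answers and of the parameters of the problem class. Only evaluations are counted.

## 3. Momentum in the non-convex case

For $\tau>0$ and $a\in\mathbb R^m$, let $S(a)=\tau\log\sum_ie^{a_i/\tau}$. This function is convex and increasing, and $\nabla S(a)$ lies in the simplex. We use the standard facts

$$\max_ia_i\le S(a)\le\nabla S(a)^\top a+\tau\log m, \tag{3}$$

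$$\frac\tau2\|\nabla S(a)-\nabla S(b)\|_1^2\le\nabla S(a)^\top(a-b)-S(a)+S(b). \tag{4}$$

The right side of (4) is $\tau$ times the relative entropy of $\nabla S(a)$ with respect to $\nabla S(b)$, so (4) is Pinsker's inequality.

Set $R=\rho+L^{3/2}\tau^{-1/2}$, suppose that $R\epsilon\le L^2/2$, and define

$$K=\Big\lfloor\Big(\frac{L^2}{2R\epsilon}\Big)^{1/4}\Big\rfloor\ge1,\qquad\nu=\frac{K\epsilon}{3L},\qquad r=K\nu.$$

Then $Rr^2\le\epsilon/18$, and hence $Rr\le L/6$. In particular,

$$\rho r\le L/6,\qquad Lr^2\le\tau/36. \tag{5}$$

Algorithm 1 describes one epoch of the method. Here $J_k$ is the Jacobian of $F$ at $y^k$.

---

**Algorithm 1** One epoch from $x$, with parameter $\tau$

1. Set $y^0:=x$, $v^0:=0$, and $S_0:=S(F(x))$.
2. For $k=0,\ldots,K$:
   - Compute $v^{k+1}:=\arg\min_v\ 2S\big(F(y^k)+\tfrac12J_kv\big)+\tfrac L2\|v-v^k\|^2$.
   - Set $a^k:=F(y^k)+\tfrac12J_kv^{k+1}$, $\ z^k:=y^k+\tfrac12v^{k+1}$, and $y^{k+1}:=y^k+v^{k+1}$.
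   - If $S(a^k)+\tfrac L8\|v^{k+1}\|^2\le S_0-\tfrac L4\nu^2$, leave with the *restart point* $z^k$.
3. Leave with the *final point* $\bar x:=\frac1K\sum_{k=0}^{K-1}z^k$.

---

The subproblem is strongly convex and needs no further evaluations. With $\lambda^k=\nabla S(a^k)$, its optimality condition reads

$$L(v^{k+1}-v^k)=-\nabla f_{\lambda^k}(y^k). \tag{6}$$

Thus the epoch is a heavy-ball iteration on a moving scalarization. We first show that it either makes progress or moves slowly.

**Lemma 3.1.** *A restart point $z$ satisfies $S(F(z))\le S_0-L\nu^2/4$. If there is no restart, then for $k=0,\ldots,K$,*

$$\|v^{k+1}\|\le\nu,\qquad|S(a^k)-S_0|\le L\nu^2/2,\qquad\Phi(z^k)\le S_0+L\nu^2/8.$$

*Proof:* We have $f_i(z^k)\le a_i^k+\frac L8\|v^{k+1}\|^2$ for all $i$, so

$$S(F(z^k))\le S(a^k)+\tfrac L8\|v^{k+1}\|^2. \tag{7}$$

This proves the first claim.

Put $a^{-1}=F(x)$ and $E_k=S(a^k)+\frac L2\|v^{k+1}\|^2$, so that $E_{-1}=S_0$. For $k\ge1$, the trapezoidal rule gives

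$$F(y^k)-F(y^{k-1})=\tfrac12(J_k+J_{k-1})v^k+e^k,\qquad\|e^k\|_\infty\le\tfrac\rho{12}\|v^k\|^3.$$

Therefore $a^k-a^{k-1}=\frac12J_k(v^k+v^{k+1})+e^k$, which also holds for $k=0$ with $e^0=0$. By convexity of $S$ and (6),

$$S(a^k)-S(a^{k-1})\le(\lambda^k)^\top(a^k-a^{k-1})\le-\tfrac L2\big(\|v^{k+1}\|^2-\|v^k\|^2\big)+\tfrac\rho{12}\|v^k\|^3.$$

That is, $E_k\le E_{k-1}+\frac\rho{12}\|v^k\|^3$.

Suppose that there is no restart, and assume inductively that $\|v^i\|\le\nu$ for $i\le k$. By (5),

$$E_k\le S_0+\rho r\nu^2/12\le S_0+L\nu^2/8.$$

The restart test fails at step $k$, so $S(a^k)+\frac L8\|v^{k+1}\|^2>S_0-L\nu^2/4$. Subtracting gives $\|v^{k+1}\|<\nu$. The same two inequalities give the bound on $S(a^k)$, and (3) and (7) give the bound on $\Phi(z^k)$. ∎

Next we show that the weights vary little during a slow epoch, however large the individual gradients are. This allows us to average the points and the weights together.

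**Lemma 3.2.** *A final point $\bar x$ is $(\epsilon,2\tau\log m)$-critical, and $\Phi(\bar x)\le S_0+\tau\log m$.*

*Proof:* Let $w_0=w_K=1/(2K)$ and $w_k=1/K$ for $0<k<K$. Then $\bar x=\sum_{k=0}^Kw_ky^k$, and we set $\bar\lambda=\sum_{k=0}^Kw_k\lambda^k$. By Lemma 3.1, the convex hull of $y^0,\ldots,y^K$ has diameter at most $r$. By (6),

$$\|\nabla f_{\lambda^k}(y^k)\|\le2L\nu,\qquad\Big\|\sum_kw_k\nabla f_{\lambda^k}(y^k)\Big\|=\frac{L\|v^{K+1}+v^K-v^1\|}{2K}\le\frac\epsilon2. \tag{8}$$

Since $\nu\le r$, the first of these bounds shows that, for every $y$ in the hull,

$$|(\lambda^k)^\top a^k-f_{\lambda^k}(y)|\le L\nu^2+2L\nu r+\tfrac12Lr^2\le\tfrac72Lr^2. \tag{9}$$

Apply (4) with $a=a^k$ and $b=F(x)$. By (9) and Lemma 3.1, its right side is at most $4Lr^2$. Hence $\|\lambda^k-\nabla S(F(x))\|_1\le3r\sqrt{L/\tau}$, and so $\|\lambda^k-\bar\lambda\|_1\le6r\sqrt{L/\tau}$. Now

$$\sum_kw_k\nabla f_{\lambda^k}(y^k)=\sum_kw_k\nabla f_{\bar\lambda}(y^k)+\sum_kw_k(J_k-J_0)^\top(\lambda^k-\bar\lambda).$$

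The first sum on the right is within $\rho r^2/2$ of $\nabla f_{\bar\lambda}(\bar x)$. The second has norm at most $6L^{3/2}\tau^{-1/2}r^2$. With (8), we obtain

$$\|\nabla f_{\bar\lambda}(\bar x)\|\le\epsilon/2+6Rr^2\le\epsilon.$$

Turning to the values, $f_i(\bar x)\le\frac1K\sum_{k<K}f_i(z^k)+\frac12Lr^2$ for each $i$. Lemma 3.1 then gives $\Phi(\bar x)\le S_0+Lr^2$. On the other hand, (9), (3), and Lemma 3.1 give $f_{\lambda^k}(\bar x)\ge S_0-\tau\log m-4Lr^2$ for each $k$, and hence the same bound for $f_{\bar\lambda}(\bar x)$. Both claims follow, because $5Lr^2\le\tau\log m$ by (5). ∎

Smoothing may cost up to $2\tau\log m$ in $\Phi$. Algorithm 2 pays for this out of the decrease already achieved.

---

**Algorithm 2** MO heavy-ball method

1. Subtract a common constant from the objectives so that $\Phi(x^0)=0$. Set $x:=x^0$.
2. Set $\sigma:=-\Phi(x)$. If $\rho\epsilon>L^2/4$ or $\min\{\sigma,\delta\}<32\epsilon^2(\log m)/L$, solve (2). In that case, return $x$ if the multiplier satisfies (1), and otherwise set $x:=x+s$ and repeat Step 2.
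3. Set $\tau:=\min\{\sigma,\delta\}/(2\log m)$.
4. Run Algorithm 1 from $x$. If it gives a final point, return that point. Otherwise let $x$ be the restart point. Repeat Step 4 if $\Phi(x)>-2\sigma$, and go to Step 2 if not.

---

**Theorem 3.1.** *Let the $f_i$ have $L$-Lipschitz gradients and $\rho$-Lipschitz Hessians. Let $\Delta=\Phi(x^0)-\inf\Phi<\infty$ and $\epsilon^2/L\le\delta\le\infty$. Algorithm 2 returns an $(\epsilon,\delta)$-critical point $x$ with $\Phi(x)\le\Phi(x^0)$ after*

$$O\Big(1+\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}+T^{7/8}\big(\max\{1,\Delta/\delta\}\log m\big)^{1/8}\Big) \tag{10}$$

*evaluations. The implied constant is absolute.*

*Proof:* By Lemma 2.1, each move in Step 2 lowers $\Phi$ by at least $\epsilon^2/(2L)$. If $\rho\epsilon>L^2/4$ or $\delta<32\epsilon^2(\log m)/L$, there are at most $2T$ such moves, and $T$ is then of the order of the second or third term of (10), or smaller. Otherwise there are at most $1+\min\{2T,64\log m\}=O(1+T^{7/8}(\log m)^{1/8})$ of them.

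Call a *stage* the work done with one value of $\tau$. The test in Step 2 ensures that $R\epsilon\le L^2/2$. A stage starts with $S(F(x))\le-\sigma+\tau\log m$, and restarts only lower this quantity. By Lemma 3.2, a final point is therefore $(\epsilon,\delta)$-critical, with $\Phi\le-\sigma+2\tau\log m\le0$.

Every epoch of the stage starts with $S(F(x))>-2\sigma$. Each restart gains $L\nu^2/4=K^2\epsilon^2/(36L)$, which is at most $\sigma$ by (5). The stage thus has $O(\sigma L/(K\epsilon)^2)$ epochs, each of $O(K)$ evaluations, and its cost is

$$O\big(\sigma L^{1/2}R^{1/4}\epsilon^{-7/4}\big)=O\Big(\sigma\epsilon^{-7/4}\big[L^{1/2}\rho^{1/4}+L^{7/8}(\log m)^{1/8}(\sigma^{-1/8}+\delta^{-1/8})\big]\Big).$$

The value of $\sigma$ at least doubles between stages and never exceeds $\Delta$. Summing over the stages gives (10). ∎

Applying the theorem to $F-F(x^0)$ with $\delta=\infty$ gives the result for Pareto criticality.

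**Corollary 3.1.** *Under the same smoothness assumptions, suppose that $\Delta=\sup_z\min_i\{f_i(x^0)-f_i(z)\}$ is finite, as it is when one objective is bounded below. Then a point with $\|d(x)\|\le\epsilon$ and $F(x)\le F(x^0)$ is found in*

$$O\big(1+\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}+T^{7/8}(\log m)^{1/8}\big)$$

*evaluations.*

**Remark 3.1.** For $\rho>0$ the exponent $7/4$ is optimal, by [19] applied to identical objectives. For fixed $L$, $\rho$, and $\Delta$, the bound (10) is $o(\epsilon^{-2})$ whenever $\min\{\delta,\Delta\}/(\epsilon^2\log m)\to\infty$. We show next that it cannot be substantially improved at $\delta=\epsilon^2/L$.

## 4. Lower bounds for quadratic objectives

In this section the variable is called $z$, and the starting point is $0$. We let $B$ be a sufficiently large absolute constant and set $\eta=B^{-2}$. Inside the constructions and their analysis, the constants in $O(\cdot)$ do not depend on $B$.

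We construct quadratics $q_i$ with Hessians of norm at most $4$, and then set

$$f_i(z)=\tfrac{L\alpha^2}4\,q_i(z/\alpha),\qquad\alpha=\tfrac{4\epsilon}{L\eta}. \tag{11}$$

The $f_i$ have $L$-Lipschitz gradients. A gradient norm $\eta$ becomes $\epsilon$, and values are multiplied by $4B^4\epsilon^2/L$. So the gap of the $q_i$ may be as large as $T/(4B^4)$.

Both examples are built on a finite connected graph with a distinguished vertex $o$, the *source*. The other vertices are called *nodes*. The variable $z$ consists of blocks in $\mathbb R^N$. Each node $s$ is assigned a vector $e_s\in\mathbb R^N$ and at most two blocks. The inner products of $e_s$ with those blocks are the *coordinates* of $s$. The frame $(e_s)$ is *flat* if it is orthonormal and $\|e_s\|_\infty\le\sqrt{2/N}$ for all $s$.

We call the objectives *local* if each is the sum of a function independent of the frame and of fixed multiples of terms of three types:

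- a product of two coordinates of equal or adjacent nodes;
- an entry of $e_s$ times the square of a coordinate of $s$;
- a coordinate of a neighbor of $o$.

**Lemma 4.1.** *Let the objectives be local, let $s^*$ be a node at distance at least $D$ from $o$, and let $N\ge4D+2\,\#\{\text{nodes}\}$. For every deterministic method that makes fewer than $D$ evaluations, there is a flat frame for which the coordinates of $s^*$ vanish at the output.*

*Proof:* Any $N/2$ or fewer vectors have a common orthogonal unit vector $e$ with $\|e\|_\infty\le\sqrt{2/N}$. Indeed, as in [2], intersect their orthogonal complement with $[-1,1]^N$. A vertex of this polytope has at least $N/2$ entries equal to $\pm1$, and we normalize it.

We may assume that the output is the $D$th point chosen. After seeing the $t$th point, fix $e_s$ for the nodes at distance $t$ from $o$, or for all remaining nodes if $t=D$. Choose each $e_s$ as above, orthogonal to the earlier frame vectors and to the blocks of $s$ in the first $t$ points.

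At the $t$th point, the coordinates of all nodes at distance at least $t$ then vanish, whatever is chosen later. By locality, the answer depends only on the $e_s$ at distance at most $t$, and these are already fixed. So all the answers agree with the final frame. ∎

### 4.1. Pareto criticality

The first example shows how quadratic objectives can imitate a quartic chain.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $T=L\Delta/\epsilon^2\ge C$. For some $m,n\le CT^{3/4}$ and every deterministic method making fewer than $cT^{3/4}$ evaluations, there are $m$ quadratics on $\mathbb R^n$ with $L$-Lipschitz gradients and $\sup_z\min_i\{f_i(0)-f_i(z)\}\le\Delta$ for which the output is not an $\epsilon$-Pareto critical point with $F(z)\le F(0)$.*

*Proof:* Let $K=\lfloor(T/(16B^2))^{1/4}\rfloor\ge B^2$, $A=K^2$, and $M=\lceil A/B^2\rceil$. The graph is the path $0,1,\ldots,D$, with $D=MK$ and source $0$. Let $N=6D$ and $z=(X,U)$. Set $x_0=1$ and, for $i\ge1$,

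$$x_i=\frac{e_i^\top X}A,\quad u_i=\frac{e_i^\top U}A\quad\text{if }K\mid i,\qquad\qquad x_i=\frac{\sqrt K\,e_i^\top X}A\quad\text{otherwise}.$$

With the sums over $K\mid i$ taken over $1\le i\le D$, define

$$Q=A\sum_{K\mid i}\Big(\frac{u_i^2}4-\frac{x_iu_i}3\Big)+\frac{AK}{2B}\sum_{i=1}^D(x_i-x_{i-1})^2,\qquad p=\frac UA-\sum_{K\mid i}x_i^2e_i\in\mathbb R^N.$$

The objectives are $Q\pm A^2\sqrt N\,p_j$ for $j=1,\ldots,N$. They are local and have a common value at $0$. By flatness, their Hessians have norm at most $2\sqrt2+O(1/B)\le4$.

Let $v=\|p\|$. Then $\Phi\ge Q+A^2v$, and $|u_i-x_i^2|\le v$ for $K\mid i$. Hence

$$\frac{u_i^2}4-\frac{x_iu_i}3\ge\frac{u_i^2}8-\frac29x_i^2\ge-1-v,$$

so that $\Phi\ge A^2v/2-AM$. Also $\Phi(0)\le AM$. The gap is therefore at most $2AM\le T/(4B^4)$, and $\Phi(z)\le\Phi(0)$ implies $v\le8B^{-2}$.

Suppose that $\Phi(z)\le\Phi(0)$ and $\|\nabla q_\lambda(z)\|\le\eta$ for some $\lambda$. Write $\xi_s=x_{sK}$ and $\xi_{M+1}=\xi_M$. For $1\le s\le M$, consider the direction

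$$\dot x_i=(1-|i-sK|/K)_+,\qquad\dot u_{sK}=2\xi_s,$$

with all other components zero. Its norm in $z$ is at most $2A(1+|\xi_s|)$, and the derivative of $p$ along it is zero. Differentiating $Q$ along it gives

$$\Big|\xi_s^3-\xi_s^2+\frac1B(2\xi_s-\xi_{s-1}-\xi_{s+1})\Big|\le10B^{-2}(1+|\xi_s|). \tag{12}$$

If $\max_s|\xi_s|>2$, then at a maximizing index the two terms on the left do not have opposite signs, and (12) fails. So $|\xi_s|\le2$ for all $s$, and (12) places every $\xi_s$ within $O(B^{-1/2})$ of $0$ or of $1$.

At the first $s$ with $\xi_s$ near $0$, the expression inside the absolute value would be at most $-1/(2B)$, contradicting (12). Hence $\xi_M\ne0$. Since $D\ge K^3/B^2$, Lemma 4.1 and (11) complete the proof. ∎

### 4.2. Chebyshev criticality

To force almost $T$ evaluations, each link of the chain must gain only about $\epsilon^2/L$. A single penalty of the above kind cannot control that many links. We therefore replace each link by a finer chain, recursively, and use the maximum to keep one chain active at each level.

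**The graph.** Let $A_0=B^4$ and $A_1=BA_0$. For $j\ge1$, let $k_j$ be the largest even integer not exceeding $\sqrt{A_j}$, and let

$$A_{j+1}=BA_jk_j/2.$$

Fix $\ell\ge1$, and replace $k_\ell$ by any integer in $[1,\sqrt{A_\ell}]$. Note that $A_{j+1}\ge A_j^{3/2}$ and $\sum_{j\le\ell}k_j/A_j\le B^{-2}$.

The nodes of *level* $j$ are the words $a_\ell a_{\ell-1}\cdots a_j$ with $1\le a_i\le k_i$. The empty word $\emptyset$ has level $\ell+1$ and is not a node. A word $\sigma$ of level $j+1$ has *children* $\sigma1,\ldots,\sigma k_j$. Nodes of level 1 are *leaves*. Predecessors are defined by

$$\emptyset^-=o,\qquad(\sigma1)^-=\sigma^-,\qquad(\sigma a)^-=\sigma(a-1)\quad\text{for }a>1.$$

Each leaf $\omega$ is joined to $\omega^-$. Each node $\sigma$ of level $j+1\ge2$ is joined to its children $\sigma i$ with $i>k_j/2$.

Let $G_s$ consist of the edges introduced in this way by $s$ and its descendants. It meets the rest of the graph only at $s^-$ and $s$. For a node $\sigma$ of level $j+1$, the graphs $G_{\sigma1},\ldots,G_{\sigma k_j}$ are connected in series. A path in $G_\sigma$ from $\sigma^-$ to $\sigma$ must cross the first $k_j/2$ of them. By induction, the distance from $o$ to the last node of level $\ell$ is at least

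$$D=k_\ell\prod_{j<\ell}\frac{k_j}2=\frac{A_\ell k_\ell}{A_0B^\ell}. \tag{13}$$

There are at most $\ell\prod_jk_j\le A_\ell k_\ell$ nodes. Let $N$ be a power of two in $[6A_\ell k_\ell,12A_\ell k_\ell)$, so that Lemma 4.1 applies.

**The objectives.** Level $j$ has three blocks $X^j,U^j,Y^j\in\mathbb R^N$. Identify its nodes with distinct indices in $\{1,\ldots,N\}$, and set

$$x_s=e_s^\top X^j/A_j,\qquad u_s=e_s^\top U^j/A_j,\qquad y_s=Y^j_s/A_j.$$

For indices $s$ that are not nodes of level $j$, define $y_s$ in the same way and put $x_s=u_s=0$. Also put $x_\emptyset=0$ and $u_o=1$.

For a word $\sigma$ of level $j+1$ and $1\le a\le k_j$, let

$$h(\sigma,a)=\sum_{i<a}(x_{\sigma i}^2-1)-x_{\sigma a}^2,$$

$$R_j(\sigma,a)=-\sum_{i=1}^{k_j}x_{\sigma i}u_{\sigma i}-x_\sigma\sum_{i>k_j/2}u_{\sigma i}+\frac{20}Bh(\sigma,a).$$

For a leaf $\omega=a_\ell\cdots a_1$, let

$$Q_\omega=\sum_{j=1}^\ell A_jR_j(a_\ell\cdots a_{j+1},a_j)-A_0u_{\omega^-}x_\omega.$$

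The penalty below enforces $u_s\approx x_s^2$ and $|x_s|\lesssim1$. The first sum in $R_j$ then drives each $x_s$ close to $0$ or $1$. The second sum lets a completed chain push its parent away from $0$. The term $h$ selects the first child that is still near $0$.

We count the last term of $Q_\omega$ as part of level 1. The terms of level $j$ involve only variables of level at least $j$, and

$$\text{their coefficients have absolute sum at most }2A_jk_j. \tag{14}$$

In particular $\|\nabla^2Q_\omega\|\le\sum_j4k_j/A_j\le1$.

For each level $j$, define two vectors in $\mathbb R^N$ by

$$p^j=U^j/A_j-\sum_sx_s^2e_s,\qquad\tilde p^j=(y_s-u_s^2)_s,$$

where the sum is over the nodes of level $j$. Let $H$ be an $N\times N$ Hadamard matrix. Let $\mathcal P$ consist of the zero function and, for all $j\le\ell$ and $i\le N$, of

$$\pm A_j^2\sqrt N\,p^j_i,\qquad\pm A_j^2(H\tilde p^j)_i,\qquad A_j^2\sqrt N\,(y_i-1).$$

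The objectives are $Q_\omega+\pi$, for all leaves $\omega$ and all $\pi\in\mathcal P$. They are local, and by flatness their Hessians have norm at most $1+2\sqrt2\le4$. We have

$$\Phi=\max_\omega Q_\omega+\Pi,\qquad\Pi=\max_{\pi\in\mathcal P}\pi\ge0.$$

Put $v_j=\Pi/A_j^2$, which is nonincreasing in $j$. At level $j$, each of $\|p^j\|$, $\|\tilde p^j\|$, and $\|(y-1)_+\|$ is at most $v_j$. Consequently, the numbers $g_s=|u_s-x_s^2|+(u_s^2-1)_+$ of that level satisfy

$$\|g\|\le3v_j,\qquad(x_s^2-1)_+\le g_s,\qquad\max\{x_s^2,u_s^2\}\le1+3v_j. \tag{15}$$

By (14) and (15), $|Q_\omega|\le\sum_j2A_jk_j(1+3v_j)\le4A_\ell k_\ell+\Pi$. Since $\Phi(0)=0$,

$$\Phi(0)-\inf\Phi\le4A_\ell k_\ell. \tag{16}$$

**Critical points.** Let $z$ be $(\eta,1)$-critical, with multiplier $\lambda$. Let $\bar Q$ and $\bar\Pi$ be the $\lambda$-averages of the functions $Q_\omega$ and $\pi$. Then, at $z$,

$$\|\nabla\bar Q+\nabla\bar\Pi\|\le\eta,\qquad\max_\omega Q_\omega-\bar Q\le1,\qquad\Pi-\bar\Pi\le1. \tag{17}$$

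We start by showing that the penalty is essentially exact.

**Lemma 4.2.** *At $z$ one has $\Pi\le2$, and hence $v_j\le2/A_j^2$.*

*Proof:* At each level $j$, put $u_s'=\min\{x_s^2,1\}$, and define a direction $\dot z$ by

$$\dot X^j=A_j\sum_s\dot x_se_s,\qquad\dot U^j=A_j\sum_su_s'e_s-U^j,\qquad\dot y_s=2u_su_s'-u_s^2-y_s.$$

Here $\dot x_s=-(x_s^2-1)/(2x_s)$ if $|x_s|>1$, and $\dot x_s=0$ otherwise. The first-order expansions of $p^j$ and $\tilde p^j$ vanish at $z+\dot z$, and $y_s+\dot y_s\le(u_s')^2\le1$. Thus $\pi+\nabla\pi^\top\dot z\le0$ for all $\pi\in\mathcal P$. By (17),

$$\bar\Pi\le|\nabla\bar Q^\top\dot z|+\|\dot z\|. \tag{18}$$

We have $|\dot x_s|\le g_s/2$ and $|\dot u_s|=|u_s'-u_s|\le2g_s$. Moreover $|u_s\dot u_s|\le4g_s$. This is clear if $|u_s|\le2$, and otherwise it follows from $|\dot u_s|\le|u_s|+1$. Since

$$\dot U^j/A_j=-p^j-\sum_s(x_s^2-1)_+e_s,\qquad\dot y_s=2u_s\dot u_s-\tilde p^j_s,$$

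the bounds (15) give $\|\dot z\|\le\sum_j31A_jv_j=O(B^{-2})\,\Pi$.

Let $\beta_j=\sqrt{1+3v_j}$. Every $x_s$ or $u_s$ of level at least $j$ has absolute value at most $\beta_j$. Its derivative along $\dot z$ has absolute value at most $\min\{6v_j,2\beta_j\}$. So a product of two such variables has derivative at most $24v_j$ in absolute value, as one checks separately for $v_j\le1$ and $v_j\ge1$. By (14),

$$|\nabla\bar Q^\top\dot z|\le\sum_j48A_jk_jv_j=O(B^{-2})\,\Pi.$$

Now (18) gives $\bar\Pi\le\Pi/2$, and (17) gives $\Pi\le2$. ∎

For a word $\sigma$, let $w(\sigma)$ be the total weight that $\lambda$ gives to the leaves beginning with $\sigma$. For a node $s$ of level $j$, let $\bar u_s$ be the mean of $u_{si}$ over $i>k_{j-1}/2$ if $j\ge2$, and let $\bar u_s=u_{s^-}$ if $j=1$.

Put $\theta=100/B$. Call $s$ *off* if $|x_s|\le\theta$. Call it *on* if $x_s$ and $u_s$ are both $1+O(1/A_j)$, with the absolute constant given by the next proof.

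**Lemma 4.3.** *Let $\sigma$ be a word of level $j+1\ge2$ with $w(\sigma)\ge1/2$ and $|x_\sigma|\le\theta$. Then each child $s$ of $\sigma$ is on or off. If it is off, then $w(s)\bar u_s\le O(1/B)$.*

*Proof:* Use the direction $\dot x_s=1$, $\dot u_s=2x_s$, $\dot y_s=4x_su_s$, with all other components zero. Its norm in $z$ is at most $5A_j$. The only member of $\mathcal P$ that can have a nonzero derivative along it is $A_j^2\sqrt N(y_s-1)$. Let $b$ be $A_j^2\sqrt N$ times the total weight of this member. The last inequality in (17) implies

$$b(1-y_s)\le1. \tag{19}$$

The variables $x_s$ and $u_s$ occur in $Q_\omega$ only for leaves $\omega$ beginning with $\sigma$. Their contributions to the derivative of $-\bar Q/(w(\sigma)A_j)$ are as follows.

- The first sum in $R_j$ gives $u_s+2x_s^2$, which is within $v_j$ of $3x_s^2$.
- The second sum in $R_j$ gives $0$ or $2x_\sigma x_s$.
- The term $h$ gives at most $40|x_s|/B$ in absolute value.
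- The term $A_0u_{\omega^-}x_\omega$ with $\omega^-=s$, if there is one, gives at most $3|x_s|/B$ in absolute value.
- The second sum in $R_{j-1}$, or the last term of $Q_s$ when $j=1$, gives $P=w(s)\bar u_s/(Bw(\sigma))$.

Since $\bar u_s\ge-v_1$, we have $P\ge-B^{-2}$. With $\tilde b=b/(w(\sigma)A_j)\ge0$, the first inequality in (17) yields

$$\big|3x_s^2+P+\zeta x_s-4\tilde bx_su_s\big|\le11B^{-2}\qquad\text{for some }|\zeta|\le2\theta+43/B. \tag{20}$$

Suppose that $|x_s|>\theta$. Then (20) gives $4\tilde bx_su_s\ge x_s^2/2$. Since $0<u_s\le2x_s^2$ by Lemma 4.2, it follows that $x_s>0$ and $\tilde b\ge1/(16x_s)\ge1/20$. By (19), $1-y_s\le40/A_j$. Together with Lemma 4.2, this shows that $s$ is on.

Suppose instead that $|x_s|\le\theta$. Then $y_s\le1/2$, so $b\le2$ and $\tilde b\le4/A_j$. Now (20) gives $P\le O(B^{-2})$, which is the last claim. ∎

We can now follow the first unfinished link down through the levels.

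**Lemma 4.4.** *All nodes of level $\ell$ are on.*

*Proof:* Call a word $\sigma$ of level $j+1$ *selected* if

$$|x_\sigma|\le\theta,\qquad u_{\sigma^-}\ge\tfrac12,\qquad w(\sigma)\ge1-\sum_{i=j+1}^\ell B/A_i.$$

The last bound exceeds $1/2$. The empty word is selected, so by Lemma 4.3 each of its children is on or off.

Let $\sigma$ be a selected word of level $j+1$ that has an off child, and let $s=\sigma a$ be the first such child. We claim that $s$ is selected. Clearly $|x_s|\le\theta$ and $u_{s^-}\ge1/2$.

To bound the weight, note that the children before $s$ are on, and that $x_{\sigma i}^2\le1+3v_j$ for all $i$. For $a'<a$ and for $a'>a$, respectively,

$$h(\sigma,a)-h(\sigma,a')=x_{\sigma a'}^2-x_s^2+\sum_{a'\le i<a}(x_{\sigma i}^2-1),$$

$$h(\sigma,a)-h(\sigma,a')=x_{\sigma a'}^2-x_s^2+\sum_{a\le i<a'}(1-x_{\sigma i}^2).$$

In both cases the difference is at least $1-2\theta^2-O(k_j/A_j)\ge3/4$.

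Compare a leaf $\omega$ beginning with $\sigma a$ and a leaf $\omega'$ beginning with $\sigma a'$. Their terms of levels above $j$ agree, and the two terms $R_j$ differ only through $h$. The remaining terms of each have absolute sum at most $5A_j/B$. For $j\ge2$ this follows from (14), (15), and $2A_ik_i=4A_{i+1}/B$. For $j=1$ it follows from $A_0=A_1/B$. Therefore

$$Q_\omega-Q_{\omega'}\ge15A_j/B-10A_j/B=5A_j/B.$$

By the second inequality in (17), all such leaves $\omega'$ together have weight at most $B/A_j$. This proves the claim.

Since $s$ is off and $w(s)\ge1/2$, Lemma 4.3 gives $\bar u_s<1/2$. If $j=1$, this contradicts $u_{s^-}\ge1/2$. If $j\ge2$, then not all children of $s$ are on, and Lemma 4.3 applied to $s$ shows that one of them is off. We can then repeat the argument one level lower. Thus an off node of level $\ell$ leads to a contradiction after $\ell$ steps. ∎

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $T=L\Delta/\epsilon^2\ge C$. For some $m\le CT^2$ and $n\le CT\log T$, and every deterministic method making fewer than*

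$$\frac{c\,T}{(\log T)^C}$$

*evaluations, there are $m$ quadratics on $\mathbb R^n$ with $L$-Lipschitz gradients and $\Phi(0)-\inf\Phi\le\Delta$ for which the output is not $\epsilon$-Chebyshev critical.*

*Proof:* Let $M=T/(16B^4)\ge A_1$. Choose $\ell$ with $A_\ell\le M<A_{\ell+1}$, and then set $k_\ell=\lfloor\min\{M/A_\ell,\sqrt{A_\ell}\}\rfloor$. This gives $M/B\le A_\ell k_\ell\le M$. By (16), the functions scaled as in (11) have gap at most $\Delta$.

An $\epsilon$-Chebyshev critical point of the scaled functions corresponds to an $(\eta,1)$-critical point of the unscaled ones. By Lemma 4.4, the last node of level $\ell$ has a nonzero coordinate there. By Lemma 4.1, a method making fewer than $D$ evaluations can be prevented from returning such a point.

Since $A_{j+1}\ge A_j^{3/2}$, we have $\ell\le1+\log_{3/2}\log T$. Hence $B^\ell$ is at most a constant times a fixed power of $\log T$, and (13) gives the stated bound on $D$. Finally, $n=3N\ell$ and $m=(1+5N\ell)\prod_jk_j$, where $N\le12M$ and $\ell\prod_jk_j\le M$. ∎

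**Remark 4.1.** The objectives in this section are indefinite quadratics. Their maximum is bounded below, but they are not bounded below individually. On the instances of Theorem 4.2, Theorem 3.1 with $\delta=\infty$ finds an $\epsilon$-Pareto critical point with $\Phi(z)\le\Phi(0)$ in $O(T^{7/8}(\log T)^{1/8})$ evaluations. So the gap between the two criticality measures occurs within a single class of problems.

## 5. Concluding remarks

With Lipschitz Hessians, the $1/\sqrt k$ rate of multiobjective gradient descent can be improved to $k^{-4/7}$, with a very mild dependence on the number of objectives, and the output still improves on the starting point in every objective. The improvement relies on leaving the weights some freedom. When they must agree with the Chebyshev scalarization to accuracy $\epsilon^2/L$, and polynomially many objectives are allowed, no deterministic first-order method beats the prox-linear method by more than a polylogarithmic factor.

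Several questions are not settled here. Our lower bounds use a number of objectives that grows with $T$, and they do not apply to randomized methods. We do not know the complexity of $\epsilon$-Chebyshev criticality for a fixed number of objectives. For many quadratics, the exponent of $T$ in the Pareto task lies between $3/4$ and $7/8$. The bound (10) need not be sharp for intermediate values of $\delta$.
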